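# A threshold for the existence of optimal designs for processes of Ornstein-Uhlenbeck type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-point sampling designs for the drift parameters of the equation $dX(t)=[a(t)+b(t)X(t)]dt+\sigma(t)dW(t)$ when the volatility contains an unknown scalar parameter. The coefficients and the optimality criterion are assumed to be smooth and to satisfy explicit non-degeneracy conditions. If the volatility parameter is a scale factor, the existence of optimal designs is governed by an explicit number $\chi$. For all large $n$, an optimal design exists if $\chi>1$ and does not exist if $\chi<1$. In the latter case the sampling times merge into $\chi n+o(n)$ distinct points. If the parameter is not a scale factor, we give conditions for existence, and conditions under which only $\Theta(n^{2/3})$ distinct points remain. In both cases we prove a lower bound on the loss of ultimate efficiency that is sharp in its second term, of order $n^{-2}$ and $n^{-4/3}$ respectively. The existence claim of Lacko (2013) fails for the classical Ornstein-Uhlenbeck process and, under D-optimality, in all four Gompertz examples of that paper.

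## 1. Introduction

Consider a process $\{X(t)\}_{t\ge0}$ that solves

$$dX(t)=[a_\theta(t)+b_\theta(t)X(t)]\,dt+\sigma_{\theta_3}(t)\,dW(t),\qquad X(0)=X_0\ \text{non-random}.\tag{1}$$

It is observed on $\mathcal D=[T_*,T^*]$, $0<T_*<T^*$, at times chosen in advance from the set of feasible designs

$$\mathcal T_n=\{\tau=(t_1,\dots,t_n):T_*\le t_1<\dots<t_n\le T^*\}.$$

The unknown parameter is $\theta=(\theta_{\mathrm I}^{\mathsf T},\theta_3)^{\mathsf T}$. The vector $\theta_{\mathrm I}\in\mathbb R^d$, which may include $X_0$, is of interest. The scalar $\theta_3$ is a nuisance parameter. We assume that $a$, $b$ and $\sigma>0$ are infinitely differentiable in $(t,\theta)$, and we evaluate everything at a fixed nominal value of $\theta$. The sensitivity of the volatility,

$$q(t)=\partial\ln\sigma^2(t)/\partial\theta_3,$$

is assumed not to vanish identically on $\mathcal D$. It is constant when $\theta_3$ is a scale factor, and we use that term for the case of constant $q$.

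Extending a proposal of Pázman (2007), Lacko (2013) rated a design by its *ultimate efficiency*. This compares the information that the design carries about $\theta_{\mathrm I}$ with the information in the whole trajectory on $\mathcal D$. He also asserted that optimal designs with strictly increasing times exist. (We refer throughout to the arXiv version of his paper.) We ask how high the ultimate efficiency of $n$ observations can be, and whether the highest value is attained.

Sections 2 and 3 prepare the tools. The following answers hold under the non-degeneracy conditions (A1)–(A3) of Section 3.

- For constant $q$, Section 4 determines the least loss of efficiency up to $o(n^{-2})$. It also gives a number $\chi$ such that, for large $n$, the least loss is attained if $\chi>1$ and is not attained if $\chi<1$.
- For non-constant $q$, Section 5 shows that the second term of the least loss has order $n^{-4/3}$ and finds its coefficient. It also decides existence for large $n$ when $q^2$ has a single non-degenerate maximum, apart from one borderline case.

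Section 6 applies the threshold to the Ornstein-Uhlenbeck and Gompertz models.

Earlier work falls into two groups. In the first, the covariance is known. Sacks and Ylvisaker (1966, 1968) showed that the loss then has order $n^{-2}$ and that quantiles of a suitable density are asymptotically optimal. We use their quantile construction. Lacko (2012) proved the existence of optimal designs for a mean-reverting process with known covariance. Dette, Pepelyshev and Zhigljavsky (2016) and Dette, Konstantinou and Zhigljavsky (2017) constructed designs and estimators that approach the precision of continuous observation.

In the second group, covariance parameters are estimated, and close sampling points are known to be useful. Zhu and Stein (2005) found clusters in numerically optimised spatial designs. For the correlation parameter of a stationary Ornstein-Uhlenbeck process with known variance, no optimal design exists; see Kiseľák and Stehlík (2008), Zagoraiou and Baldi Antognini (2009) and, for sheets, Baran and Stehlík (2015). That parameter can be estimated consistently from arbitrarily close observations. Our parameter $\theta_{\mathrm I}$ cannot, so a good design must fill the whole domain, and merging competes with coverage. For a different criterion and a known covariance, Baran (2017) found three-point designs that collapse on an interval of parameter values. To our knowledge, the threshold, the numbers of distinct points and the second-order bounds below are new.

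We use the following *notation*. The mean and variance of $X(t)$ are $\mu(t)$ and $v(t)$. A prime denotes the time derivative, $\partial$ the gradient in $\theta$, and $e$ the unit vector of the coordinate $\theta_3$. Subscripts $\mathrm I$ and $3$ select blocks, $x^{\otimes2}=xx^{\mathsf T}$, and $\preceq$ is the Loewner order. The intervals $[t_{i-1},t_i]$ are *cells*, their lengths are $\Delta_i$, and $\|\tau\|=\max_i\Delta_i$. A design is *spanning* if $t_1=T_*$ and $t_n=T^*$. We put

$$Q=\max_{\mathcal D}q^2,\qquad g(t)=1-q^2(t)/Q.$$

Integrals without limits are over $\mathcal D$. The letter $C$ denotes positive constants that do not depend on $n$ or on the design.

## 2. Fisher information matrix of close observations

Let

$$K_0(t)=\frac{(\partial\mu)^{\otimes2}}{v}+\frac12(\partial\ln v)^{\otimes2}$$

be the information in $X(t)$. For $s<t$, let $K(s,t)$ be the expected information in $X(t)$ given $X(s)$. By the Markov property, the information matrix of a design is

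$$\mathcal I(\tau)=K_0(t_1)+\sum_{i=2}^nK(t_{i-1},t_i).\tag{2}$$

We need an expansion of $K$ for short cells. For stationary diffusions, expansions of this kind were given by Aït-Sahalia and Mykland (2003). Put $\beta=\partial b$, $p=\partial a+\mu\beta$, $\ell=(\ln\sigma^2)'$, and

$$j=\frac{p^{\otimes2}+v\beta^{\otimes2}}{\sigma^2}+\frac q2(\beta e^{\mathsf T}+e\beta^{\mathsf T}),\qquad
\xi=p_{\mathrm I}'+(b-\ell)p_{\mathrm I},\qquad
\eta=\beta_{\mathrm I}'+(2b-\ell)\beta_{\mathrm I}.$$

**Lemma 1.** *There are smooth functions $R,U,Z$ on the closed triangle $T_*\le s\le t\le T^*$ such that, with $\Delta=t-s$,*

$$\begin{aligned}
K_{\mathrm{II}}(s,t)&=\int_s^tj_{\mathrm{II}}-\Delta^3R(s,t),\\
K_{\mathrm I3}(s,t)&=\int_s^tj_{\mathrm I3}+\Delta^2U(s,t),\\
K_{33}(s,t)&=\frac{q^2(s)+q^2(t)}4+\int_s^tj_{33}+\Delta^2Z(s,t).
\end{aligned}$$

*On the diagonal, $R=(\xi^{\otimes2}+v\eta^{\otimes2})/(12\sigma^2)$ and $U=q\eta/12$.*

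*Proof.* Let $B(t)=\int_0^tb$, $z(t)=\int_0^t\mathrm e^{-2B}\sigma^2$, $P=\mathrm e^{-B}\partial\mu$ and $A=\partial B$. Then $v=\mathrm e^{2B}z$, $P'=\mathrm e^{-B}p$ and $A'=\beta$.

Given $X(s)=x$, the variable $X(t)$ is normal with mean $\mu(t)+\mathrm e^{B(t)-B(s)}(x-\mu(s))$ and variance $\mathrm e^{2B(t)}\varepsilon$, where $\varepsilon=z(t)-z(s)$. Hence

$$K(s,t)=\frac{[P(t)-P(s)]^{\otimes2}+z(s)[A(t)-A(s)]^{\otimes2}}{\varepsilon}+\frac12\big(\psi+\langle q\rangle e\big)^{\otimes2}.$$

Here $\langle\cdot\rangle$ is the average over $[s,t]$ with respect to $dz$, and $\psi=2(A(t)-\langle A\rangle)$. This expression extends smoothly to $s=t$.

Use $z$ as the time variable, and expand at the midpoint $z(s)+\varepsilon/2$ of the cell. We have $\psi=\varepsilon A_z+\varepsilon^2A_{zz}/6+O(\varepsilon^3)$. Put $S=A_zA_{zz}^{\mathsf T}+A_{zz}A_z^{\mathsf T}$. Up to $O(\varepsilon^4)$,

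$$\begin{aligned}
\varepsilon^{-1}[P(t)-P(s)]^{\otimes2}&=\int_{z(s)}^{z(t)}P_z^{\otimes2}dz-\frac{\varepsilon^3}{12}P_{zz}^{\otimes2},\\
\varepsilon^{-1}z(s)[A(t)-A(s)]^{\otimes2}&=\int_{z(s)}^{z(t)}zA_z^{\otimes2}dz-\frac{\varepsilon^2}2A_z^{\otimes2}-\frac{\varepsilon^3}{12}\big(S+zA_{zz}^{\otimes2}\big),\\
\tfrac12\psi^{\otimes2}&=\frac{\varepsilon^2}2A_z^{\otimes2}+\frac{\varepsilon^3}{12}S.
\end{aligned}$$

The sum of these three lines is

$$\int_s^t\frac{p^{\otimes2}+v\beta^{\otimes2}}{\sigma^2}-\frac{\varepsilon^3}{12}\big(P_{zz}^{\otimes2}+zA_{zz}^{\otimes2}\big)+O(\varepsilon^4).$$

The remaining terms of $K$ contain $e$ and do not affect the block $\mathrm{II}$. For them we use

$$\langle q\rangle\psi=\int_s^tq\beta+\frac{\varepsilon^2}6qA_{zz}+O(\varepsilon^3),\qquad
\langle q\rangle^2=\frac{q^2(s)+q^2(t)}2+O(\varepsilon^2).$$

Since $z''/z'=\ell-2b$, we have $(P_{\mathrm I})_{zz}=\mathrm e^{-B}\xi/z'^2$ and $(A_{\mathrm I})_{zz}=\eta/z'^2$. Substituting $\varepsilon=z'\Delta+O(\Delta^2)$ gives the diagonal values. Finally, by Taylor's formula, a smooth function that is $O(\Delta^k)$ equals $\Delta^k$ times a smooth function. ∎

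Define

$$\mathcal J=K_0(T_*)+\int j,\qquad J=\mathcal J_{\mathrm{II}},\qquad c=\mathcal J_{\mathrm I3}.$$

The matrix $J$ is the reference matrix of Lacko (2013). The term of $j$ that contains $q$ is missing from his Theorem 3. It does not change $J$, but it does change $c$, which matters below.

We also need the rate at which information is lost when the first observation is delayed. Differentiating $K_0$ with the help of $(\partial\mu)'=p+b\,\partial\mu$ and $v'=2bv+\sigma^2$ gives

$$j_0:=j_{\mathrm{II}}-K_{0,\mathrm{II}}'=\frac1{\sigma^2}\Big(p_{\mathrm I}-\frac{\sigma^2\partial_{\mathrm I}\mu}v\Big)^{\otimes2}+\frac v{\sigma^2}\Big(\beta_{\mathrm I}-\frac{\sigma^2\partial_{\mathrm I}v}{v^2}\Big)^{\otimes2}\succeq0.\tag{3}$$

By Lemma 1, formula (2) extends continuously to the closure $\overline{\mathcal T}_n$. We always use this extension, and call the elements of $\overline{\mathcal T}_n$ *generalised designs*. Each extra copy of a point $t$ contributes $\frac12q^2(t)ee^{\mathsf T}$, the limit of the information in a very short increment.

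An exact repetition of a measurement contributes nothing. For that reason a design with exact repetitions is dominated by a feasible design, which is Theorem 2 of Lacko (2013). This does not imply that the supremum over $\mathcal T_n$ is attained. Attainment requires a comparison with the larger matrices given by the continuous extension.

## 3. Ultimate efficiency and generalised optimal designs

The information about $\theta_{\mathrm I}$ is the Schur complement

$$M(\tau)=\mathcal I_{\mathrm{II}}-\mathcal I_{\mathrm I3}^{\otimes2}/\mathcal I_{33},$$

with $M=\mathcal I_{\mathrm{II}}$ if $\mathcal I_{33}=0$. Let $\Phi$ be an information function in the sense of Pukelsheim (1993). Thus $\Phi$ is non-negative, non-constant, concave, positively homogeneous, isotonic and upper semicontinuous. We assume:

**(A1)** $J$ is positive definite, and $\Phi$ is twice continuously differentiable near $J$.

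The smoothness requirement holds for the D-, A- and c-criteria. It holds for the E-criterion if the least eigenvalue of $J$ is simple. Normalise $\Phi[J]=1$, so that the ultimate efficiency of $\tau$ is $\Phi[M(\tau)]$. The loss and the least loss are

$$\mathcal L(\tau)=1-\Phi[M(\tau)],\qquad \mathcal L_n=\inf_{\tau\in\mathcal T_n}\mathcal L(\tau).$$

An *optimal design* is a feasible design with loss $\mathcal L_n$. With $G=\nabla\Phi[J]\succeq0$, put

$$\kappa=\frac{2c^{\mathsf T}Gc}Q,\qquad
w(t)=\frac{\xi^{\mathsf T}G\xi+v\,\eta^{\mathsf T}G\eta}{12\sigma^2},\qquad
u(t)=-\frac{q\,c^{\mathsf T}G\eta}{3Q}.\tag{4}$$

The remaining assumptions are:

**(A2)** $w>0$ on $\mathcal D$, $\operatorname{tr}Gj_0(T_*)>0$ and $\operatorname{tr}Gj_{\mathrm{II}}(T^*)>0$.

**(A3)** Either $q$ is constant on $\mathcal D$, or $\kappa>0$.

The quantities required to be positive here are always non-negative. Conditions (A1)–(A3) are in force in Sections 3–5.

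For $\tau\in\overline{\mathcal T}_n$, let $\Delta(t)$ be the length of the cell containing $t$, which is defined for almost all $t\in[t_1,t_n]$. Let $N(\tau)$ be the number of distinct points. Write $S_k=\sum_i\Delta_i^k$ and $S_g=\sum_{i=1}^ng(t_i)$. Finally, define the design-independent numbers

$$\nu_n=\frac{nQ}2+\mathcal J_{33}-\frac{q^2(T_*)+q^2(T^*)}4,\qquad
\Lambda_n=1-\Phi\Big[J-\frac{cc^{\mathsf T}}{\nu_n}\Big]=\frac\kappa n+O(n^{-2}).$$

**Lemma 2.** *For any sequence of spanning generalised designs with $\|\tau\|\to0$ and $S_g=o(n)$,*

$$\mathcal L(\tau)=\Lambda_n+\int\Big(w\Delta(t)^2-\frac{u\Delta(t)}n\Big)dt+\frac{\kappa S_g}{n^2}+o\Big(S_3+\frac{1+S_g}{n^2}\Big).$$

*Proof.* Write $R_i=R(t_{i-1},t_i)$, and similarly $U_i$ and $Z_i$. By Lemma 1, every spanning design satisfies

$$\mathcal I_{\mathrm{II}}=J-\sum\Delta_i^3R_i,\qquad
\mathcal I_{\mathrm I3}=c+\sum\Delta_i^2U_i,\qquad
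\mathcal I_{33}=\nu_n-\frac Q2S_g+\sum\Delta_i^2Z_i.\tag{5}$$

Therefore

$$J-\frac{cc^{\mathsf T}}{\nu_n}-M(\tau)=\sum\Delta_i^3R_i+\frac2{nQ}\sum\Delta_i^2(cU_i^{\mathsf T}+U_ic^{\mathsf T})+\frac{2S_g}{n^2Q}cc^{\mathsf T}+o\Big(\frac{S_2}n+\frac{S_g}{n^2}\Big).$$

Apply the mean value theorem to $\Phi$, whose gradient on the relevant segment is $G+o(1)$. Replace $R_i$ and $U_i$ by their diagonal values. The error has the stated form because $S_2^2\le CS_3$, so that $S_2/n\le C(S_3+n^{-2})$. ∎

The function $\Phi\circ M$ is upper semicontinuous on $\overline{\mathcal T}_n$. Indeed, choose $k\in\mathbb R^d$ with $\mathcal I_{\mathrm I3}(\tau)=k\,\mathcal I_{33}(\tau)$. Then

$$M(\tilde\tau)\preceq(I_d,-k)\,\mathcal I(\tilde\tau)\,(I_d,-k)^{\mathsf T}\to M(\tau)\qquad\text{as }\tilde\tau\to\tau.$$

Thus $\mathcal L$ has a minimiser on $\overline{\mathcal T}_n$, which we call a *generalised optimal design*. From now on, $\tau^{(n)}$ is an arbitrary sequence of such designs.

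**Lemma 3.** *The designs $\tau^{(n)}$ satisfy $\|\tau^{(n)}\|\to0$, $S_g=o(n)$, $\mathcal I_{\mathrm I3}\to c$, $\mathcal I_{33}\sim nQ/2$ and $M\to J$. For large $n$ they are spanning, and $\mathcal L(\tau^{(n)})=\mathcal L_n$.*

*Proof.* An additional observation cannot decrease information. Hence $K_{\mathrm{II}}(s,t)\preceq K_{\mathrm{II}}(s,r)+K_{\mathrm{II}}(r,t)$ for $s<r<t$, and $\Delta^3\operatorname{tr}GR(s,t)$ is a superadditive function of the interval $[s,t]$. By (A2) it is positive on short intervals, and hence on all intervals. Compactness gives $\operatorname{tr}GR\ge1/C$ on the closed triangle.

By the concavity of $\Phi$, every generalised design satisfies

$$\mathcal L(\tau)\ge\operatorname{tr}G(J-M)\ge\int_{T_*}^{t_1}\operatorname{tr}Gj_0+\int_{t_n}^{T^*}\operatorname{tr}Gj_{\mathrm{II}}+\frac{S_3}C+\frac{\mathcal I_{\mathrm I3}^{\mathsf T}G\,\mathcal I_{\mathrm I3}}{\mathcal I_{33}}.\tag{6}$$

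All four terms are non-negative, the last being read as zero if $\mathcal I_{33}=0$.

Take a spanning equidistant grid of $\lceil n^{2/3}\rceil$ points, and put the other points at a zero of $g$. By Lemma 2 this design has loss $\kappa/n+O(n^{-4/3})$. So (6) and (A2) force $t_1\to T_*$, $t_n\to T^*$ and $S_3\to0$ for $\tau^{(n)}$. It follows that $\|\tau^{(n)}\|\to0$, $\mathcal I_{\mathrm{II}}\to J$ and $\mathcal I_{\mathrm I3}\to c$.

Next, $\mathcal I_{33}=\frac Q2(n-S_g)+O(1)$. If $q$ is constant, then $S_g=0$. Otherwise $\kappa>0$, and the last term of (6) gives $\mathcal I_{33}\ge(1-o(1))nQ/2$. In both cases $S_g=o(n)$ and $M\to J$.

For large $n$, the function $\mathcal L$ is thus continuously differentiable near $\tau^{(n)}$. Since $\mathcal T_n$ is dense in its closure, $\mathcal L(\tau^{(n)})=\mathcal L_n$. The partial derivatives of $\mathcal I$ in the sampling times are bounded, and $\mathcal I_{\mathrm I3}/\mathcal I_{33}\to0$. Hence

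$$\frac{\partial\mathcal L}{\partial t_1}\to\operatorname{tr}Gj_0(T_*)>0,\qquad
\frac{\partial\mathcal L}{\partial t_n}\to-\operatorname{tr}Gj_{\mathrm{II}}(T^*)<0.$$

A minimiser must therefore be spanning. ∎

Consequently, for large $n$, an optimal design exists if and only if some generalised optimal design has $n$ distinct points. To decide this we must detect the effect of moving a single point, which can be far smaller than the error in Lemma 2. We therefore linearise the loss at $\tau^{(n)}$ itself.

At $\tau^{(n)}$, put $k=\mathcal I_{\mathrm I3}/\mathcal I_{33}$ and $G_n=\nabla\Phi[M]$. Then $nk\to2c/Q$ and $G_n\to G$. Define

$$f_n(s,t)=\Delta^3\operatorname{tr}G_nR+\Delta^2\big(2k^{\mathsf T}G_nU-k^{\mathsf T}G_nk\,Z\big),\qquad
\kappa_n=\tfrac12Qn^2k^{\mathsf T}G_nk,$$

$$E_n(\tau)=\sum_{i=2}^nf_n(t_{i-1},t_i)+\frac{\kappa_nS_g}{n^2}.$$

We have $\kappa_n\to\kappa$. Uniformly for $s\le t$ within a distance $o(1)$ of a point $r\in\mathcal D$,

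$$\begin{aligned}
f_n(s,t)&=\big(w(r)+o(1)\big)\Delta^3-\big(u(r)+o(1)\big)\frac{\Delta^2}n,\\
\frac{\partial^2f_n}{\partial s\,\partial t}&=-6\big(w(r)+o(1)\big)\Delta+\frac2n\big(u(r)+o(1)\big).
\end{aligned}\tag{7}$$

**Lemma 4.** *There is $\varepsilon_0>0$ such that the following holds for large $n$. Let $\tau\in\overline{\mathcal T}_n$ be spanning, and let $\Pi=\mathcal I(\tau)-\mathcal I(\tau^{(n)})$ satisfy $|\Pi_{\mathrm{II}}|+|\Pi_{\mathrm I3}|\le\varepsilon_0$ and $|\Pi_{33}|\le Q$. Then*

$$E_n(\tau)-E_n(\tau^{(n)})\ge-C\Big(|\Pi_{\mathrm{II}}|^2+\frac{|\Pi_{\mathrm I3}|^2}n+\frac{\Pi_{33}^2}{n^3}\Big).$$

*Proof.* Completing the square gives

$$M(\tau)-M(\tau^{(n)})=(I_d,-k)\,\Pi\,(I_d,-k)^{\mathsf T}-\frac{(\Pi_{\mathrm I3}-k\Pi_{33})^{\otimes2}}{\mathcal I_{33}(\tau)}.$$

By (5), the trace of $G_n$ times the first term equals $E_n(\tau^{(n)})-E_n(\tau)$. Since $k=O(1/n)$ and $\mathcal I_{33}(\tau)\sim nQ/2$, both the second term and $|M(\tau)-M(\tau^{(n)})|^2$ are bounded by $C$ times the expression in parentheses. The claim follows from Taylor's formula for $\Phi$ and the inequality $\mathcal L(\tau)\ge\mathcal L(\tau^{(n)})$. ∎

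The next lemma applies this inequality to three moves: relocating a copy of a point, deleting a point, and splitting a multiple point. The use of the mixed derivative in part (iii) is borrowed from the theory of ground states of particle chains (Aubry and Le Daeron, 1983).

**Lemma 5.** *Let $n$ be large, and let $g_*$ be the least value of $g$ at the points of $\tau^{(n)}$.*

*(i) Every multiple point $r$ satisfies $g(r)=g_*$.*

*(ii) Let $s<r<t$ be consecutive distinct points. If $g_*$ is attained at a design point other than $r$, then*

$$\big(\kappa+o(1)\big)\frac{g(r)-g_*}{n^2}\le(r-s)(t-r)\Big[3\big(w(r)+o(1)\big)(t-s)-\frac2n\big(u(r)+o(1)\big)\Big].$$

*(iii) Every multiple point $r\in(T_*,T^*)$ satisfies $u(r)\ge-o(1)$.*

*The terms $o(1)$ are uniform in $r$.*

*Proof.* Write $x=g(r)-g_*\in[0,1]$.

(i) There is nothing to prove if $q$ is constant, so let $\kappa>0$. Move one copy of $r$ to a design point at which $g=g_*$. Then $E_n$ decreases by $\kappa_nx/n^2$, and the only non-zero block of $\Pi$ is $\Pi_{33}=Qx/2$. Lemma 4 gives $\kappa_nx\le Cx^2/n$, so $x=0$.

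(ii) Move all copies of $r$ to another design point at which $g=g_*$. By (i), $S_g$ decreases by $x$ whether or not $r$ is multiple. Any smooth function $F$ that vanishes on the diagonal satisfies

$$F(s,t)-F(s,r)-F(r,t)=-\int_s^r\!\!\int_r^tF_{12}(y_1,y_2)\,dy_2\,dy_1,$$

where $F_{12}$ is the mixed derivative. For $F=f_n$, formula (7) turns this into the right side of the asserted inequality.

Now put $y=(r-s)(t-r)$ and take $F=\Delta^3R$, $\Delta^2U$ and $\Delta^2Z$. We obtain

$$\Pi_{\mathrm{II}}=O\big(y(t-s)\big),\qquad\Pi_{\mathrm I3}=O(y),\qquad\Pi_{33}=Qx/2+O(y).$$

The error in Lemma 4 is thus $O\big(y^2(t-s)^2+y^2/n+x^2/n^3\big)$, and the terms $o(1)$ absorb it.

(iii) Let $s$ and $t$ be the distinct points next to $r$. Move one copy of $r$ to $r-\varepsilon$ and another to $r+\varepsilon$. For fixed $n$, the change in $S_g$, the values of $f_n$ on the new short cells and the error in Lemma 4 are all $O(\varepsilon^2)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

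$$0\le(f_n)_1(r,t)-(f_n)_2(s,r)=\int_r^t(f_n)_{12}(r,y)\,dy+\int_s^r(f_n)_{12}(y,r)\,dy.$$

Here subscripts denote partial derivatives, and we used that the gradient of $f_n$ vanishes on the diagonal. By (7), the right side is at most $2(t-s)(u(r)+o(1))/n$. ∎

## 4. Existence of optimal designs for a volatility with unknown scale

Let $q$ be constant on $\mathcal D$, so that $g\equiv0$. Define

$$\chi=\int\frac{2w(t)}{u(t)}\,dt\quad\text{if }u>0\text{ on }\mathcal D,\qquad\chi=\infty\quad\text{otherwise}.$$

Lemma 2 explains this number. Where $u>0$, the integrand $w\Delta^2-u\Delta/n$ is least at the positive spacing $\Delta=u/(2wn)$. A grid with this spacing uses about $\chi n$ points. If $\chi<1$, points are left over, and spreading them out would increase the loss.

If $\chi\le1$, put $\lambda=0$ and $h=u/(2w)$. If $\chi>1$, let $h(t)$ be the positive root of

$$2w(t)h^3-u(t)h^2=\lambda,\tag{8}$$

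with $\lambda>0$ chosen so that $\int1/h=1$.

This choice is possible and unique. The root increases with $\lambda$ from $\max(u,0)/(2w)$ to infinity, so $\int1/h$ decreases continuously from $\chi$ to $0$. If $u$ is not positive throughout $\mathcal D$, the limit as $\lambda\downarrow0$ is infinite because $u$ is Lipschitz.

In both cases $h$ is positive and continuous, (8) holds, and $\int1/h=\min(1,\chi)$.

**Theorem 1.** *Let $q$ be constant on $\mathcal D$, and let (A1) and (A2) hold.*

*(i) The least loss is*

$$\mathcal L_n=\Lambda_n+\frac1{n^2}\int(wh^2-uh)+o(n^{-2}).$$

*(ii) Every sequence of generalised optimal designs satisfies $N(\tau^{(n)})/n\to\min(1,\chi)$.*

*(iii) If $\chi<1$, then for all large $n$ there is no optimal design. If $\chi>1$, then for all large $n$ every generalised optimal design is feasible, so an optimal design exists.*

*Proof.* (i) For a spanning design put $H(t)=n\Delta(t)$. Then $\int1/H=(N(\tau)-1)/n\le1$. If $\|\tau\|\to0$, Lemma 2 reads

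$$n^2\big(\mathcal L(\tau)-\Lambda_n\big)=\int(wH^2-uH)+o\Big(1+\int H^2\Big).\tag{9}$$

By (8),

$$wH^2-uH+\frac\lambda H=wh^2-uh+\frac\lambda h+(H-h)^2\Big(w+\frac\lambda{h^2H}\Big).$$

Since $\lambda\int1/H\le\lambda=\lambda\int1/h$, integration gives

$$\int(wH^2-uH)\ge\int(wh^2-uh)+\int w(H-h)^2.\tag{10}$$

For the upper bound, divide $\mathcal D$ into $\lfloor n\int1/h\rfloor-1$ cells of equal mass under $dt/h$. Place any unused points at $T_*$. Then $H\to h$ uniformly, and (9) gives the upper bound in (i).

Applied to $\tau^{(n)}$, this upper bound and (9) show that $\int H^2$ is bounded. Now (10) gives the lower bound in (i), and also

$$\int(H-h)^2\to0.\tag{11}$$

(ii) Call a cell of $\tau^{(n)}$ *regular* if $|n\Delta_i-h(t_i)|\le\varepsilon_n$. By (11), we can let $\varepsilon_n\to0$ so slowly that the other cells have total length $o(1)$. The number of regular cells is the integral of $n/H$ over their union, which equals $n\min(1,\chi)+o(n)$. This proves (ii) for $\chi\ge1$.

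Let $\chi<1$. Call a non-regular cell of positive length *short* if $n\Delta_i<\frac14\min h$, and *long* otherwise. The long cells have total length $o(1)$, so there are $o(n)$ of them.

By Lemma 5(ii), consecutive distinct points $s<r<t$ satisfy

$$n(t-s)\ge\frac{2u(r)}{3w(r)}-o(1)=\frac43h(r)-o(1).$$

If $[s,r]$ is short, then $n(t-r)\ge\frac{13}{12}h(r)-o(1)$, so $[r,t]$ is long. Hence there are $o(n)$ short cells as well, and (ii) follows.

(iii) The first statement follows from (ii) and Lemma 3. Let $\chi>1$, and suppose that $\tau^{(n)}$ has a multiple point for infinitely many $n$.

Fix an integer $m$. All but $o(n)$ of the $n-1$ cells are regular, so for large $n$ there are $m$ consecutive regular cells. Remove one copy of the multiple point, and use it to divide the union of these cells into $m+1$ equal cells. Call the new design $\tau$. By (7) and (8), with $w$, $u$ and $h$ evaluated in that union,

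$$\begin{aligned}
n^3\big(E_n(\tau)-E_n(\tau^{(n)})\big)&=mwh^3\Big[\frac{m^2}{(m+1)^2}-1\Big]-muh^2\Big[\frac m{m+1}-1\Big]+o(1)\\
&\le-\lambda+\frac Cm+o(1).
\end{aligned}$$

Here $C$ does not depend on $m$. For a large fixed $m$, the right side is eventually below $-\lambda/2<0$.

On the other hand, $\Pi_{\mathrm{II}}=O(n^{-3})$, while $\Pi_{\mathrm I3}$ and $\Pi_{33}$ are $O(n^{-2})$. Lemma 4 then gives $E_n(\tau)-E_n(\tau^{(n)})\ge-O(n^{-5})$, a contradiction. ∎

By (9), the loss of the spanning equidistant design is given by the formula in (i) with $h$ replaced by $T^*-T_*$. Thus the largest possible improvement on that design is $O(n^{-2})$, and Theorem 1 gives its coefficient.

## 5. Volatility with time-dependent sensitivity

If $q$ is not constant, each observation taken away from the maxima of $q^2$ gives up information about $\theta_3$. By Lemma 2, a grid of $m$ points, with the other points at such a maximum, adds a loss of order $m^{-2}+mn^{-2}$ to $\kappa/n$. The two terms balance when $m$ is of order $n^{2/3}$. In this section we put

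$$h(t)=\Big(\frac{\kappa g(t)}{2w(t)}\Big)^{1/3}.$$

**Theorem 2.** *Let $q$ be non-constant on $\mathcal D$, and let (A1)–(A3) hold. Then*

$$\mathcal L_n=\frac\kappa n+\frac3{n^{4/3}}\int w^{1/3}\Big(\frac{\kappa g}2\Big)^{2/3}+o(n^{-4/3}),$$

*and the integral is positive.*

*Proof.* The integral equals $\int wh^2$, which is positive because $g\not\equiv0$. Put $H(t)=n^{2/3}\Delta(t)$. Since $S_2/n\le CS_3^{1/2}/n=o(S_3+n^{-4/3})$, Lemma 2 becomes

$$n^{4/3}\Big(\mathcal L(\tau)-\frac\kappa n\Big)=\big(1+o(1)\big)\Big(\int wH^2+\kappa n^{-2/3}S_g\Big)+o(1).\tag{12}$$

The average of $g$ over a cell of positive length differs from $g(t_i)$ by at most $C\Delta_i$. Hence

$$n^{-2/3}S_g\ge\int\frac gH-Cn^{-2/3}.$$

Moreover,

$$wH^2+\frac{\kappa g}H=3wh^2+w(H-h)^2\Big(1+\frac{2h}H\Big).\tag{13}$$

Applied to $\tau^{(n)}$, these relations prove the lower bound.

For the upper bound, fix $\varepsilon>0$. Divide $\mathcal D$ into $\lfloor n^{2/3}\int(h+\varepsilon)^{-1}\rfloor$ cells of equal mass under $dt/(h+\varepsilon)$. Put all remaining points at a zero of $g$. They split at most one cell and add nothing to $S_g$. The right side of (12) tends to

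$$\int\Big(w(h+\varepsilon)^2+\frac{\kappa g}{h+\varepsilon}\Big)\le\int w\big((h+\varepsilon)^2+2h^2\big).$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎

The function $u$ does not appear in Theorem 2. It still decides existence when the maximum of $q^2$ is interior.

**Theorem 3.** *Let (A1)–(A3) hold, and let $q^2$ attain its maximum on $\mathcal D$ at a single point $t^\circ$.*

*(i) Suppose that $t^\circ$ is an endpoint with $q'(t^\circ)\ne0$, or an interior point with $q''(t^\circ)\ne0$ and $u(t^\circ)>0$. Then every sequence of generalised optimal designs satisfies*

$$\frac{N(\tau^{(n)})}{n^{2/3}}\to\int\Big(\frac{2w}{\kappa g}\Big)^{1/3}<\infty.$$

*In particular, for all large $n$ there is no optimal design.*

*(ii) Suppose that $t^\circ$ is an interior point with $u(t^\circ)<0$. Then an optimal design exists for all large $n$.*

*Proof.* (i) The function $g$ has a single zero, of order one or two, so $1/h$ is integrable. Fix a small $\zeta>0$ and let $\mathcal A=\{t\in\mathcal D:|t-t^\circ|\ge\zeta\}$.

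By Theorem 2, (12) and (13), the integral $\int_{\mathcal A}1/H$ is bounded and $\int_{\mathcal A}(H-h)^2/H\to0$. The Cauchy-Schwarz inequality gives $\int_{\mathcal A}|1/H-1/h|\to0$. So the number of distinct points in $\mathcal A$ is

$$n^{2/3}\int_{\mathcal A}\frac1H+O(1)=n^{2/3}\Big(\int_{\mathcal A}\frac1h+o(1)\Big).$$

It remains to show that at most $C\zeta^{1/3}n^{2/3}+C\ln n$ distinct points lie outside $\mathcal A$, with $C$ independent of $\zeta$. Letting $\zeta\downarrow0$ then proves the claim.

The two sides of $t^\circ$ are treated alike, so consider the distinct points $r_0<r_1<\cdots$ in $[t^\circ,t^\circ+\zeta]$. The function $g$ is strictly increasing on this interval. Hence Lemma 5(ii) applies to every $r_i$ with $i\ge1$. Let $D_i$ be the distance between the two distinct neighbours of $r_i$.

We first show that $D_i\ge1/(Cn)$. In the interior case, the bracket in Lemma 5(ii) is non-negative and $u(r_i)\ge u(t^\circ)/2$, which gives the bound. In the endpoint case, $r_0=t^\circ$, $g_*=0$ and $g(r_i)\ge(r_i-r_{i-1})/C$. Cancelling $r_i-r_{i-1}$ in Lemma 5(ii) gives $n^{-2}\le CD_i(D_i+1/n)$, and the bound follows again.

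In both cases $g(r_i)-g_*\ge g(r_i)-g(r_0)\ge(r_i-r_0)^2/C$. Since $1/n\le CD_i$, a second use of Lemma 5(ii) gives $(r_i-r_0)^2\le Cn^2D_i^3$. Thus

$$D_i\ge\frac1C\max\Big\{\frac1n,\Big(\frac{r_i-r_0}n\Big)^{2/3}\Big\}.$$

At most $C$ points therefore have $r_i-r_0\le1/n$. At most $2+Cy^{1/3}n^{2/3}$ points have $y<r_i-r_0\le2y$. Summing over $y=1/n,2/n,4/n,\dots$ up to $\zeta$ gives the required bound.

(ii) Since $S_g=o(n)$, we have $g_*\to0$. By Lemma 5(i), any multiple points converge to $t^\circ$. For large $n$ this contradicts Lemma 5(iii), so $\tau^{(n)}$ is feasible. ∎

We do not decide existence in the borderline cases $\chi=1$ and, for an interior maximum, $u(t^\circ)=0$. The proofs also give no explicit value of $n$ from which the conclusions hold.

## 6. Examples: Ornstein-Uhlenbeck process and Gompertz model of tumour growth

In both examples $b=-\delta<0$ and $\sigma=\theta_3=\gamma>0$. Thus $q=2/\gamma$ and $v(t)=\gamma^2(1-\mathrm e^{-2\delta t})/(2\delta)$. Put

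$$L=T^*-T_*,\qquad\omega=-\frac{\partial\ln v(T_*)}{\partial\delta}=\frac1\delta-\frac{2T_*}{\mathrm e^{2\delta T_*}-1}>0.$$

**Corollary 1.** *Let $dX=-\delta X\,dt+\gamma\,dW$ and $X(0)=0$, where $\delta>0$ is of interest and $\gamma>0$ is unknown. On every domain $\mathcal D$,*

$$\chi=\frac1{L+\omega}\int\big(1-\mathrm e^{-2\delta t}\big)dt<1.$$

*For all large $n$ there is no optimal design for $\delta$, and no D-optimal design for $(\delta,\gamma)$.*

*Proof.* Here $J>0$, $G=1/J$, $\xi=0$, $\eta=2\delta$ and $c=-(L+\omega)/\gamma$. By (4),

$$w=\frac{G\delta}6\big(1-\mathrm e^{-2\delta t}\big),\qquad u=\frac{G\delta}3(L+\omega).$$

Also $j_{\mathrm{II}}=v/\gamma^2>0$. At $T_*$, the second parenthesis in (3) equals $(\sinh x-x)/(\cosh x-1)>0$, where $x=2\delta T_*$. So Theorem 1 applies. Finally, $\det\mathcal I=(2n/\gamma^2)M$, so the two design problems coincide. ∎

As $\delta\downarrow0$ on a fixed domain, $\omega\to T_*$ and $\chi\to0$. The limiting fraction of distinct points can therefore be arbitrarily small.

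The Gompertz model considered by Lacko (2013) is

$$dY=(\rho Y-\delta Y\ln Y)\,dt+\gamma Y\,dW,\qquad Y(0)=Y_0\ \text{known},$$

with $\theta_{\mathrm I}=(\rho,\delta)^{\mathsf T}$. The transformation $X=\ln Y$ preserves information. It leads to (1) with the constant coefficient $a=\rho-\gamma^2/2$. Write $J^{22}$ for the second diagonal entry of $J^{-1}$.

**Corollary 2.** *In the Gompertz model with the D-criterion for $(\rho,\delta)$, conditions (A1) and (A2) hold, and*

$$\chi=\frac1{L+\omega}\int\Big(1-\mathrm e^{-2\delta t}+\frac{\xi^{\mathsf T}J^{-1}\xi}{2\delta\gamma^2J^{22}}\Big)dt,\qquad
\xi=\big(-\delta,\ 2\delta\mu(t)-a\big)^{\mathsf T}.\tag{14}$$

*The conclusions (ii) and (iii) of Theorem 1 also hold, with the same $\chi$, for D-optimality for all three parameters $(\rho,\delta,\gamma)$.*

*Proof.* We have $p_{\mathrm I}=(1,-\mu)^{\mathsf T}$, $\beta_{\mathrm I}=(0,-1)^{\mathsf T}$ and $\eta=(0,2\delta)^{\mathsf T}$. So $j_{\mathrm{II}}$ and $J$ are positive definite, $G=J^{-1}/2$, and $w>0$. The first coordinate of the first parenthesis in (3) is $-\tanh(\delta t/2)\ne0$. This verifies (A1) and (A2).

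Since $\partial_\gamma\mu=-\gamma\,\partial_\rho\mu$ and $p_3=-\gamma$,

$$c=-\gamma J\binom10-\frac{L+\omega}\gamma\binom01.$$

The first summand contributes nothing to $c^{\mathsf T}G\eta$. Hence $u=\delta(L+\omega)J^{22}/6$, and (14) follows from (4).

For the last statement, use the parameters $(a,\delta,\gamma)$. This change has unit Jacobian determinant and gives $\det\mathcal I=(2n/\gamma^2)\det M$. It removes the first summand of $c$ and leaves $J$, $w$ and $u$ unchanged. ∎

Lacko (2013) takes $\mathcal D=[1,2]$ and $Y_0=1$, so that $\mu(t)=a(1-\mathrm e^{-\delta t})/\delta$. All the integrals are then elementary. For $\delta=1$ and $\delta=3$ respectively, we obtain $\omega\approx0.68696$ and $0.32836$, and

$$\gamma^2J\approx\begin{pmatrix}1.92423&-1.15381a\\-1.15381a&0.75493a^2+0.70671\gamma^2\end{pmatrix},\qquad
\gamma^2J\approx\begin{pmatrix}1.60343&-0.49760a\\-0.49760a&0.15528a^2+0.22051\gamma^2\end{pmatrix}.$$

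Formula (14) becomes

$$\chi\approx0.667+0.0162\,\frac{a^2}{\gamma^2}\quad(\delta=1),\qquad
\chi\approx0.908+0.0009\,\frac{a^2}{\gamma^2}\quad(\delta=3).$$

The four settings in Figure 1 of that paper give the following values.

| Panel | $\rho$ | $\delta$ | $\gamma$ | $\chi$ |
|---|---|---|---|---|
| a | 1 | 1 | 1 | 0.67 |
| b | 3 | 1 | 1 | 0.77 |
| c | 1 | 3 | 1 | 0.91 |
| d | 1 | 1 | 3 | 0.69 |

In each of them, a D-optimal design fails to exist for all large $n$. In setting (a), about a third of the observations in a generalised optimal design are extra copies of other sampling times.

The other side of the threshold occurs in the same model. For $\delta=1$ the transition is at $|\rho-\gamma^2/2|/\gamma\approx4.53$. For instance, $\rho=6$ and $\delta=\gamma=1$ give $\chi\approx1.16$, and a D-optimal design then exists for all large $n$.
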